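# Pseudorandom Tensor Programs: The Sharp Independence Threshold for the Smooth Master Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

How independent must the weights of a wide neural network be? The Master Theorem of Golikov and Yang gives the infinite-width limit of any fixed Tensor Program with polynomially smooth nonlinearities. It assumes that the entries of the $n\times n$ matrices are mutually independent and centered, with variance $1/n$ and bounded scaled moments of all orders. We prove that mutual independence can be replaced by $n^\varepsilon$-wise independence, for any fixed $\varepsilon>0$. The limit is the same, and convergence still holds almost surely and in every $L^p$, $p<\infty$. No order $n^{o(1)}$ suffices for all such programs. The theorem also allows low-degree tests an advantage of $\exp(n^{o(1)})$ against independent weights, and this too is sharp. For Gevrey nonlinearities, such as tanh and GELU, and bounded initial scalars, polylogarithmic independence suffices. Such programs reach their Gaussian limit from polylogarithmically many random bits.

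## 1 Introduction

**Independence in Neural Network Initialization** Infinite-width theory usually starts from order $n^2$ independent weights, while in practice the weights are generated from a short seed. A standard model of this situation is *$k$-wise independence*: any $k$ weights are independent, and larger sets may be related in any way. Training multiplies by the same matrices and their transposes repeatedly, so it may expose these relations. We ask how large $k$ must be to prevent this.

**Tensor Programs** Forward passes, backward passes and finitely many gradient steps can be written as Tensor Programs [2, 3]. Yang [2] computed their limits for Gaussian matrices. Golikov and Yang [1] showed that, for polynomially smooth nonlinearities, the limits persist for independent non-Gaussian entries with all moments. We determine how much of that independence their theorem needs.

**Our Contributions** Throughout, the program is fixed and the weights obey the moment bounds of [1].

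- We prove the Master Theorem for polynomially smooth programs under $n^\varepsilon$-wise independence, and under a much weaker approximate form of it (Theorem 3.5).
- For Gevrey programs with bounded initial scalars, we reduce the order of independence to $(\log n)^C$, with $C$ depending on the program.
- We show by counterexamples that neither order can be lowered over its class of programs (Theorem 3.6).
- In both classes, under exact limited independence and with deterministic initial scalars, we show that every fixed joint moment of neurons and scalars matches the independent model up to an error smaller than any power of $1/n$ (Theorem 5.1).

## 2 Limited Independence: What Works and What Fails

Two informal examples show the difficulty. Let $A,B$ have entries $\pm n^{-1/2}$ with $k$-wise independent uniform signs, and put $h=B\mathbf 1$.

**One layer** To compute $\mathbb E\cos h_\alpha$, expand the cosine. The first $k$ moments of $h_\alpha$ are those of a sum of independent signs, and they also bound the Taylor remainder. Any $k\to\infty$ therefore gives the Gaussian answer.

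**Two layers** Now let $y=A\phi(h)$. A weight $A_{1\beta}$ may correlate with the part of $\phi(h_\beta)$ that has degree above $k$, since no $k$ weights can detect this. A correlation $\rho$ shifts $y_1$ by $\rho\sqrt n$, which ruins $\frac1n\sum_\alpha y_\alpha^4$ unless $\rho$ is polynomially small in $n$. Smoothness guarantees only that $\rho$ decays faster than every power of $k$. This suggests the threshold $k=n^{\Omega(1)}$.

We show that additional depth, weight sharing and transposes do not raise this threshold.

## 3 Tensor Programs: Main Result

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $O(n^{-\infty})$ for a quantity that is $O(n^{-D})$ for every $D$.

A *Tensor Program* [1] starts from matrices $A^1,\dots,A^L\in\mathbb R^{n\times n}$, vectors $g^1,\dots,g^{M_0}\in\mathbb R^n$ and scalars $\theta=(c^1,\dots,c^{M_0})$, where $1\le M_0<M$. With
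$$u^i_\alpha=(g^1_\alpha,\dots,g^{i-1}_\alpha;c^1,\dots,c^{i-1}),$$
it computes, for $M_0<i\le M$,
$$x^i_\alpha=\phi^i(u^i_\alpha),\qquad g^i=W^ix^i,\qquad c^i=\frac1n\sum_\alpha x^i_\alpha. \tag{1}$$
Each $W^i$ is one of the matrices or its transpose. The instructions do not depend on $n$. The family of all entries of the matrices and initial vectors is the *input*.

A smooth function is *polynomially smooth* if each of its partial derivatives, including the function itself, is polynomially bounded. We call it *Gevrey* if there is $\kappa$ such that every partial derivative of every order $j\ge0$ is bounded at $u$ by
$$(2+j+|u|)^{\kappa(j+1)}.$$
By Cauchy's estimates, functions that are holomorphic and polynomially bounded in a strip around the real axis are Gevrey. Examples are polynomials, tanh, sigmoid, softplus, erf and GELU. The class is closed under sums, derivatives, products and compositions, the last two by the Leibniz and Faà di Bruno formulas.

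**Setup 3.1** (Independent input).

1. The input $\tilde X$ has independent coordinates. Its vector entries are standard Gaussian. Each matrix entry $a$ has mean $0$ and variance $1/n$, and
$$\mathbb E|a|^p\le\nu_pn^{-p/2}\quad\text{for all integers }p\ge2, \tag{2}$$
with constants $\nu_p$ common to all entries and all $n$.
2. $\theta$ converges almost surely to a deterministic limit, and $\sup_n\|\theta\|_p<\infty$ for all finite $p$.
3. $\theta$ is independent of $\tilde X$.

**Theorem 3.2** (Golikov and Yang [1, Theorem 3.7]). *In Setup 3.1, if the nonlinearities are polynomially smooth, each $c^i$ converges almost surely and in every $L^p$, $1\le p<\infty$, to the deterministic limit $\mathring c^i$ obtained with Gaussian matrices.*

Let $\mathcal D_k$ be the space of finite sums of polynomially bounded Borel functions, each depending on at most $k$ coordinates of the input.

**Definition 3.3.** Let $k,K\ge1$. An input $X$ with finite moments is *$(k,K)$-independent* relative to $\tilde X$ if
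$$|\mathbb E\,Q(X)|\le K\,\|Q(\tilde X)\|_2\qquad\text{for all }Q\in\mathcal D_k. \tag{3}$$

The least such $K$ is the low coordinate degree advantage of [16, 17]. If $X$ is $k$-wise independent with the marginals of $\tilde X$, then $\mathbb EQ(X)=\mathbb EQ(\tilde X)$ on $\mathcal D_k$, so (3) holds with $K=1$.

**Setup 3.4** (Pseudorandom input). The input $X$ is $(k,K)$-independent relative to some $\tilde X$ satisfying item 1 of Setup 3.1, where $k$ and $K$ may depend on $n$. The matrix entries of $X$ satisfy (2). The initial scalars satisfy item 2 and may depend on $X$ arbitrarily.

We write $\log K\le n^{o(1)}$ if, for each $\eta>0$, we have $\log K\le n^\eta$ for all large $n$.

**Theorem 3.5** (Pseudorandom Master Theorem). *In Setup 3.4, suppose that $\log K\le n^{o(1)}$ and that one of the following holds for all large $n$.*

*(a) The nonlinearities are polynomially smooth, and $k\ge n^\varepsilon$ for some fixed $\varepsilon>0$.*

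*(b) The nonlinearities are Gevrey, $|\theta|$ is bounded by a constant, and $k\ge(\log(nK))^C$, where $C$ is a constant determined by the program.*

*Then every scalar converges to its Gaussian limit:*
$$c^i\xrightarrow{\ \text{a.s. and }L^p\ }\mathring c^i\qquad\text{for all }p\in[1,\infty).$$

Theorem 3.2 is the case $X=\tilde X$ of (a). The next result shows that the conditions on $k$ and $K$ cannot be relaxed.

**Theorem 3.6** (Sharpness). *Fix sequences $k=k(n)\ge1$ and $K=K(n)\ge1$. In each row below, the condition implies that there are a program of the stated class and an input in Setup 3.4, with matrix entries $\pm n^{-1/2}$ and $\theta=0$, for which a scalar with finite Gaussian limit tends to $+\infty$ in probability along a subsequence. In rows (a)–(c) the input is exactly $k$-wise independent, with uniform signs.*

| | Condition | Nonlinearities |
|---|---|---|
| (a) | $\liminf \log k/\log n=0$ | polynomially smooth |
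| (b) | $\liminf \log k/\log\log n<\infty$ | Gevrey |
| (c) | $k\le n^{1/(9(r+1))}$ infinitely often, for a fixed $r\ge1$ | $C^r$, with derivatives of order at most $r$ growing at most quartically |
| (d) | $\log K\ge n^\varepsilon$ infinitely often, for some $\varepsilon>0$ | polynomial |

Thus the Master Theorem holds throughout Setup 3.4 for all polynomially smooth programs **if and only if**
$$\liminf_{n\to\infty}\frac{\log k}{\log n}>0\qquad\text{and}\qquad\log K\le n^{o(1)}.$$
For $K=1$, it holds for all Gevrey programs with bounded initial scalars if and only if $\log k/\log\log n\to\infty$.

## 4 Applications

**Corollary 4.1** (Short seeds). *For each $\varepsilon>0$ and $L$, one can explicitly generate $L$ matrices with entries $\pm n^{-1/2}$ from $O(n^\varepsilon)$ random bits so that every polynomially smooth program on them, with independent Gaussian initial vectors and constant initial scalars, has its Gaussian limit. For each Gevrey program, $(\log n)^{O(1)}$ bits suffice.*

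*Proof.* Use the standard construction [20]. Evaluate a uniformly random polynomial of degree below $k$ over $\mathbb F_{2^s}$, where $s=\lceil\log_2(Ln^2)\rceil$, at $Ln^2$ distinct points, and keep one bit of each value. This produces $k$-wise independent uniform signs from $ks$ bits. Apply Theorem 3.5 with $k=\lceil n^{\varepsilon/2}\rceil$ or $k=\lceil(\log n)^C\rceil$. □

The initial vectors can come from the seed too. Replacing each by $A'\mathbf 1$, for a new matrix $A'$, leaves the Gaussian limit unchanged.

**Corollary 4.2** (Feature learning). *Train a fixed-depth multilayer perceptron with Gevrey activation and loss for a fixed number of gradient steps on fixed data, in the maximal update parametrization [3]. Let the input and output weights be independent Gaussians. Independently of them, let the hidden weights be centered with variance $1/n$, satisfy (2), and be jointly $k$-wise independent. There is $C$ such that, if $k\ge(\log n)^C$, the trained output at any fixed data point has the same almost sure and $L^p$ limit as under Gaussian initialization.*

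*Proof.* The output is a scalar of a program [1, 3]. Its nonlinearities are built from the activation and the loss by sums, products, compositions and derivatives, so Theorem 3.5(b) applies. □

**Corollary 4.3** (Choosing the best seed). *Let $X_1,\dots,X_J$ be inputs with any joint law, where $\log J\le n^{o(1)}$. Suppose each is $2\lceil n^\varepsilon\rceil$-wise independent, with uniform $\pm n^{-1/2}$ matrix entries and standard Gaussian vector entries. For any polynomially smooth program with constant initial scalars, $\max_j|c^i(X_j)-\mathring c^i|\to0$ almost surely and in every $L^p$, $p<\infty$.*

*Proof.* Let $X$ attain the maximum and put $k=\lceil n^\varepsilon\rceil$. For $Q\in\mathcal D_k$ we have $Q^2\in\mathcal D_{2k}$, so
$$|\mathbb EQ(X)|^2\le\sum_j\mathbb EQ(X_j)^2=J\,\mathbb EQ(\tilde X)^2.$$
Hence $X$ is $(k,\sqrt J)$-independent, and Theorem 3.5(a) applies. □

## 5 Proof of the Main Result

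The main step compares the two inputs at finite width.

**Theorem 5.1** (Comparison). *Take Setup 3.4 with $\log K\le n^{o(1)}$, and any joint law of $(X,\theta)$ and $\tilde X$.*

1. *Under (a) or (b) of Theorem 3.5, for all finite $p\ge1$ and all $\eta>0$,*
$$\|c^i(X,\theta)-c^i(\tilde X,\theta)\|_p=O(n^{-1/2+\eta}).$$
2. *Suppose in addition that $\theta$ is deterministic and that $X$ is $k$-wise independent with the marginals of $\tilde X$. Fix $s$. Uniformly over products $F$ of $s$ of the quantities $g^i_\alpha,c^i$,*
$$\mathbb EF(X,\theta)-\mathbb EF(\tilde X,\theta)=O(n^{-\infty}).$$
3. *Instead of (a) or (b), suppose that the nonlinearities are $C^r$ and their derivatives of order at most $r$ are $O((1+|u|)^\kappa)$, with $\kappa\ge0$. There is $C=C(M,\kappa)$ such that, if $r\ge10C$ and $k\ge n^{C/r}$, the norm in part 1 is $O(n^{-1/5})$.*

Part 3 and Theorem 3.6(c) together give the threshold $k=n^{\Theta(1/r)}$ for comparing $C^r$ programs, when $r$ is large and $M\ge4$, $\kappa\ge4$ are fixed.

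*Proof of Theorem 3.5.* Take the sequence $\tilde X$ independent of the sequence $(X,\theta)$. By Theorem 3.2, $c^i(\tilde X,\theta)\to\mathring c^i$ almost surely and in $L^p$. By Theorem 5.1, $c^i(X,\theta)-c^i(\tilde X,\theta)\to0$ in every $L^p$, and its sixth moments are summable in $n$. The Borel–Cantelli lemma gives almost sure convergence of this difference. □

**Plan for Theorem 5.1** Hypothesis (3) gives information only about low-degree functions. We therefore approximate the program by a polynomial, and then express the accuracy of the approximation by a polynomial as well.

1. Replace the nonlinearities by bounded, band-limited functions (Appendix B).
2. Show that every neuron of the new program has sub-Gaussian moment growth on the independent input, however often the matrices are reused (Appendix C).
3. Taylor expand, using much higher degrees in earlier lines than in later ones. Combine the remainders and large deviations into one nonnegative $Z\in\mathcal D_k$ with very small $\|Z(\tilde X)\|_2$ (Appendix D).
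4. Use (3) to get $Z(X)\le1$ with high probability. On that event the comparison is deterministic (Appendix E).

## 6 Related Works

**Universality** The closest work is [1], whose theorem we use to identify the limit. Its interpolation proof needs each small set of weights to be independent of all the others. This fails for the matrices of Corollary 4.1, which a short seed determines.

Universality for message passing and first-order methods with independent entries appears in [4, 5, 6, 7], and under a fourth-moment tail condition in [8]. Dependent ensembles with sign or permutation symmetries are treated in [6, 9], and forward passes with exchangeable weights in [11].

Gorini et al. [10] describe iterations with polynomial nonlinearities through graph polynomials of the matrix, including for some deterministic matrices. Wang, Zhong and Fan [6] pass from polynomial to Lipschitz nonlinearities using an operator norm bound, and propose this as a route to correlated entries. Their Wasserstein-2 conclusions do not cover superlinear nonlinearities. Theorem 3.6 shows that, for the class in [1], even $n^{o(1)}$-wise independence is insufficient.

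**Borrowed techniques** Band-limited smoothing followed by Taylor expansion is the FT-mollification method of [12, 13]; see also [14]. Pairing an approximation with a function that detects its failure is an idea from Braverman's work on circuits [15]. Leave-one-out analysis of first-order iterations is developed in [7]. Using a low-degree bound to control a concentrated polynomial appears in [18], and [19] derives other rigorous consequences of such bounds. Our counterexample uses Minsky–Papert symmetrization [24]. Our contribution is the low-degree certificate for an entire program, with shared weights and polynomially growing nonlinearities, together with the matching thresholds.

## 7 Limitations

We keep the moment assumptions of [1], so our theorem does not contain results such as [8], which allow heavier tails for independent entries. ReLU is not covered. The program length is fixed, and the exponent in Theorem 3.5(b) grows quickly with it. The lower bounds concern the worst $k$-wise independent law; a particular generator may do better.

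## 8 Conclusion

For polynomially smooth programs with the moment bounds of [1], the Master Theorem needs independence of order $n^{\Omega(1)}$ and no more. For a Gevrey program with bounded initial scalars, a power of $\log n$ is enough. The smoothness of the nonlinearities thus determines how much independence the weights need.

## A Technical Preliminaries

### A.1 Standard inequalities

Here $p\ge2$, $C$ is an absolute constant, and $Y=(Y_j)$ has independent coordinates.

- **Bernstein** [23]. If the $Y_j$ are centered, $|Y_j|\le B$ and $\sum_j\mathbb EY_j^2\le\sigma^2$, then $\|\sum_jY_j\|_p\le C(\sigma\sqrt p+Bp)$.
- **Talagrand and Gaussian concentration** [23]. Let $F$ be $1$-Lipschitz. If $F$ is convex and $|Y_j|\le B$, then $\|F(Y)-\mathbb EF(Y)\|_p\le CB\sqrt p$. For standard Gaussian $Y$, the bound $C\sqrt p$ holds without convexity.
- **Moment Efron–Stein** [22, Theorem 2]. Let $F^{(j)}$ be $F=F(Y)$ with $Y_j$ resampled, and put $V=\mathbb E[\sum_j(F-F^{(j)})^2\mid Y]$. Then $\|F-\mathbb EF\|_p\le C\sqrt p\,\|\sqrt V\|_p$.
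- **Latała** [21]. A matrix with independent centered entries satisfies
$$\mathbb E\|A\|_{\rm op}\le C\Big[\max_\alpha\Big(\sum_\beta\mathbb EA_{\alpha\beta}^2\Big)^{1/2}+\max_\beta\Big(\sum_\alpha\mathbb EA_{\alpha\beta}^2\Big)^{1/2}+\Big(\sum_{\alpha,\beta}\mathbb EA_{\alpha\beta}^4\Big)^{1/4}\Big].$$

### A.2 Parameters

Through Appendix E we work in Setup 3.4 with $\log K\le n^{o(1)}$. Fix $\gamma\in(0,1/10]$ and $D\ge3M+1$, and put
$$\ell=\log(nK),\quad \tau=n^{-1/2+\gamma},\quad t=n^{-1/2+3\gamma},\quad\delta=n^{-D},\quad b=2M+3.$$
Let $q$ be the least even integer with $q\ge\ell^2$.

All inequalities are asserted for sufficiently large $n$, uniformly in the neuron indices and in the deterministic initial scalars $\vartheta$ used below. Since $\log n\le\ell\le n^{o(1)}$, any constant is eventually smaller than $\ell$, and $Ke^{-q}=O(n^{-\infty})$.

### A.3 Truncation

Let $a$ be a matrix entry of any input, and let $\tilde a$ be the corresponding entry of $\tilde X$. Define
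$$\bar a=a\,\mathbb I(|a|\le\tau)-\mathbb E\big[\tilde a\,\mathbb I(|\tilde a|\le\tau)\big].$$
This is a function of one coordinate, and $|\bar a|\le2\tau\le1$. Initial vectors are not truncated.

By (2), $\Pr(|a|>\tau)\le\nu_pn^{-\gamma p}$ for every $p$. Since $\mathbb E\tilde a=0$, the centering constant has size at most $\nu_pn^{-p/2}\tau^{1-p}$. Thus, for both $X$ and $\tilde X$,
$$\Pr\big(\max_a|a-\bar a|>\delta\big)=O(n^{-\infty}). \tag{4}$$

On the input $\tilde X$, the truncated entries are independent and centered, with variance at most $1/n$ and fourth moment at most $16\nu_4n^{-2}$. Set $H=2+\max_l\|\bar A^l\|_{\rm op}$. Latała's and Talagrand's inequalities give $\|H\|_p=O(1+\tau\sqrt p)$ for all $p\ge2$. Hence, on $\tilde X$, for each fixed $s\ge1$,
$$\|H^s\|_p=O(1)\quad\text{uniformly in }2\le p\le n^{1/4}. \tag{5}$$

## B Fourier Truncation Makes Nonlinearities Tame

Write $\partial_v$ for the derivative along a unit vector $v$. Call a smooth function $\psi$ *$\Lambda$-tame* if $|\partial_v^j\psi|\le\Lambda^{j+1}$ everywhere, for all $v$ and all $j\ge0$. In particular, it is bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz.

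**Lemma B.1.** *Let $\phi\in C^r(\mathbb R^m)$ with $r>m$, and let $R,\sigma\ge1$. Let $S_j$ be the supremum of $|\partial_v^{j'}\phi(u)|$ over $j'\le j$, unit $v$ and $|u|\le R+2$. There is a $(2R\sigma)^m(1+S_0)$-tame function $\psi$ with*
$$\sup_{|u|\le R}|\phi(u)-\psi(u)|\le(R\sigma)^mS_r\,(C_mr/\sigma)^r,$$
*where $C_m$ depends only on $m$.*

*Proof.* Rescale a fixed smooth probability density on the unit ball to the ball of radius $1/r$. Convolve it $r$ times with the indicator of the ball of radius $R+1$. The result $\chi$ equals $1$ for $|u|\le R$ and $0$ for $|u|\ge R+2$. Placing each derivative on a different factor gives $|\partial_v^j\chi|\le(C_mr)^j$ for $j\le r$.

Let $\Phi$ be the Fourier transform of $\phi\chi$. Integrate by parts along $\xi/|\xi|$ and use the Leibniz rule. After enlarging $C_m$,
$$|\Phi(\xi)|\le(6R)^m\min\{S_0,\ S_r(C_mr/|\xi|)^r\}.$$
Define the real function
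$$\psi(u)=(2\pi)^{-m}\int_{|\xi|\le\sigma}\Phi(\xi)e^{\mathrm i\xi\cdot u}\,d\xi.$$
The first bound on $\Phi$ gives $|\partial_v^j\psi|\le\sigma^j(2R\sigma)^mS_0$, which proves tameness. Since $r>m$, Fourier inversion applies to $\phi\chi$. Integrating the second bound over $|\xi|>\sigma$ gives the error estimate. □

Put $C_*=\max\{(4M+5)3^M,\ C_1+2\}$. Here $C_1=C_1(M)$ is the exponent in Lemma C.2, whose proof does not involve $C_*$.

**Definition B.2.** A *surrogate* of the program consists of numbers
$$\ell\le\Lambda_{M_0}\le\dots\le\Lambda_M=:\Lambda,\qquad\Lambda^{C_*}\le\min(k,n^\gamma),$$
and $\Lambda_i$-tame functions $\psi^i$, for $M_0<i\le M$, such that
$$|\phi^i(u)-\psi^i(u)|\le\delta\quad\text{whenever }|u|\le\Lambda_{i-1}^b.$$

**Lemma B.3.** *Under (a) or (b) of Theorem 3.5, a surrogate exists for all choices of $\gamma$ and $D$. Under the hypotheses of Theorem 5.1(3), one exists for $\gamma=1/10$ and $D=3M+1$. In all cases it can be chosen with $\Pr(|\theta|>\Lambda_{M_0})=O(n^{-\infty})$.*

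*Proof.* **Polynomially smooth case.** Consider one nonlinearity, with $m$ arguments, and fix $s\in(0,1]$. Take $\sigma=n^{s/(2m)}$, and choose a constant $r>m$ with $\sigma^{r-m}\ge n^{D+1}$. The quantity $S_r$ grows polynomially in $R$. So there is $\rho>0$ such that $R=n^\rho$ satisfies $R^m(1+S_r)=O(n^{s/4})$. Lemma B.1 then gives an $n^s$-tame function with error at most $\delta$ on the ball of radius $n^\rho$.

Now choose the exponents backwards, starting from $s_M=\min(\varepsilon,\gamma)/C_*$. Given $s_i$, let $\rho_i$ be the exponent just obtained for $\phi^i$, and set $s_{i-1}=\min(s_i,\rho_i/b)$. Take $\Lambda_i=n^{s_i}$.

**Gevrey case.** After increasing $\kappa$, the Gevrey bound holds for the directional derivatives of all the nonlinearities. Take $r=\lceil R\rceil$ and $\sigma=R^{2\kappa+2}$. For large $R$ we have $S_r\le(3R)^{2\kappa r}$, so the error in Lemma B.1 is at most
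$$R^{m(2\kappa+3)}\big(O(1)/R\big)^r\le e^{-R}.$$
The approximant is $R^{\kappa'}$-tame, for some $\kappa'\ge1$ depending only on $M$ and $\kappa$.

Set $\Lambda_{M_0}=\ell$ and $\Lambda_i=\Lambda_{i-1}^{b\kappa'}$, using $R=\Lambda_{i-1}^b$ in line $i$. Each error is at most $e^{-\ell^2}\le\delta$. Moreover $\Lambda^{C_*}\le\ell^C\le n^\gamma$ with $C=C_*(b\kappa')^M$. This is the constant in Theorem 3.5(b), so $\Lambda^{C_*}\le k$.

**$C^r$ case.** Let $\kappa'=4M+\kappa+1$ and $C=2DC_*(b\kappa')^M$, so that $r\ge10C\ge2\kappa'$. With $\sigma=R$ large, Lemma B.1 gives an $R^{\kappa'}$-tame function with error at most $R^{\kappa'-r}\le R^{-r/2}$. Set $\Lambda_{M_0}=n^{2D/r}$ and $\Lambda_i=\Lambda_{i-1}^{b\kappa'}$, again using $R=\Lambda_{i-1}^b$. The errors are at most $\delta$, and $\Lambda^{C_*}\le n^{C/r}\le\min(k,n^{1/10})$.

Finally, $\theta$ is bounded in the Gevrey case. In the other two cases $\Lambda_{M_0}$ is a positive power of $n$, so the last assertion follows from Markov's inequality. □

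## C A Priori Moment Bounds

Fix a surrogate and deterministic initial scalars $\vartheta$ with $|\vartheta|\le\Lambda_{M_0}$. Run (1) with the truncated matrices, the scalars $\vartheta$ and the nonlinearities $\psi^i$. Denote the resulting objects by bars. In this appendix the input is $\tilde X$, and we omit the bars inside proofs.

**Lemma C.1** (Sub-Gaussian neurons). *For $M_0\le i\le M$, all $\alpha$, and $2\le p\le n^{1/4}$,*
$$\|\bar u^{i+1}_\alpha\|_p\le\Lambda_i^{2M}\sqrt p.$$

*Proof.* The initial vector entries are Gaussian, and the scalars in $u^{i+1}_\alpha$ are bounded by $\Lambda_i$. Constants can be absorbed into a factor $\Lambda_i\ge\ell$. It therefore suffices to show, for $i>M_0$ and $\lambda=\Lambda_i$, that
$$\|g^i_\alpha\|_p=O(\lambda^{2M-3}\sqrt p).$$

Let $\Pi$ be the projection that sets coordinate $\alpha$ to zero. Rerun the surrogate with every matrix $A$ replaced by $\Pi A\Pi$, and mark the new objects by primes. Put $z_j=|x^j-x'^j|$. For $M_0<j\le i$,
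$$|\Pi(g^j-g'^j)|=|\Pi W^j(x^j-\Pi x'^j)|\le(H-2)(z_j+\lambda),\qquad\sqrt n\,|c^j-c'^j|\le z_j.$$
Use boundedness of $\psi^j$ at coordinate $\alpha$ and its Lipschitz bound at all other coordinates. This gives
$$z_j\le2\lambda+\lambda^2H\sum_{M_0<j'<j}(z_{j'}+\lambda).$$
By induction,
$$z_j+\lambda\le3\lambda(1+\lambda^2H)^{j-M_0-1}\le3\lambda(2\lambda^2H)^{M-2}.$$

Let $w$ be row $\alpha$ of $W^i$. Its entries are independent and centered, and the primed run uses none of them. We have
$$|g^i_\alpha|\le|\langle w,x'^i\rangle|+Hz_i.$$
Condition on $x'^i$, whose entries are bounded by $\lambda$. Bernstein's inequality bounds the $L^p$ norm of the first term by $C\lambda(\sqrt p+2\tau p)=O(\lambda\sqrt p)$. By (5), the second term has $L^p$ norm $O(\lambda^{2M-3})$. □

**Lemma C.2** (Concentration of scalars). *There is $C_1=C_1(M)$ such that, for $M_0<i\le M$ and $2\le p\le n^{1/4}$,*
$$\|\bar c^i-\mathbb E\bar c^i\|_p\le\Lambda^{C_1}\sqrt p\;n^{-1/2+2\gamma}.$$

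*Proof.* Let $G$ denote a power of $\Lambda H$ whose exponent depends only on $M$ and may increase from line to line. Let $u^i$ be the concatenation of the $u^i_\alpha$.

**Derivative bounds.** Move the truncated input along a straight line, and denote derivatives by dots. Then
$$\dot g^i=\dot W^ix^i+W^i\dot x^i,\qquad\ddot g^i=2\dot W^i\dot x^i+W^i\ddot x^i,$$
$$|\dot x^i|\le\Lambda^2|\dot u^i|,\qquad|\ddot x^i|\le\Lambda^2|\ddot u^i|+\Lambda^3|\dot u^i|^2.$$
Also $\sqrt n|\dot c^i|\le|\dot x^i|$ and $|\dot u^i|^2=\sum_{j<i}(|\dot g^j|^2+n|\dot c^j|^2)$, and both relations hold with two dots. Induction over the lines gives three estimates.

1. Along a unit direction in the initial vectors, $|\dot x^i|\le G$. So $|\dot c^i|\le Gn^{-1/2}$.
2. Along a unit direction in the matrix entries, $|\dot W^ix^i|\le\Lambda\sqrt n$ and $|\dot x^i|\le G\sqrt n$. So $\sum_a(\partial_ac^i)^2\le G$.
3. Along a single matrix entry $a$, $|\dot W^ix^i|\le\Lambda$ and $|\dot x^i|,|\ddot x^i|\le G$. So $|\partial_a^2c^i|\le Gn^{-1/2}$.

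**Resampling.** Resampling an entry $a$ moves it by at most $4\tau$, and $H$ at most doubles along the way. By Taylor's theorem, $c^i$ changes by at most $4\tau|\partial_ac^i|+G\tau^2n^{-1/2}$. The sum of the squared changes over all $Ln^2$ entries is thus at most
$$G(\tau^2+n\tau^4)\le Gn^{-1+4\gamma}.$$

Let $f$ be the conditional expectation of $c^i$ given the initial vectors. The moment Efron–Stein inequality, applied conditionally, gives
$$\|c^i-f\|_p\le C\sqrt p\,\|G\|_p\,n^{-1/2+2\gamma}.$$
By the first estimate, $f$ is $n^{-1/2}\mathbb EG$-Lipschitz in the initial vectors. Gaussian concentration gives $\|f-\mathbb Ef\|_p\le C\sqrt p\,n^{-1/2}\mathbb EG$. Now apply (5). □

## D Program Transformations

### D.1 The polynomial program

Let $p_M$ be the least even integer with $p_M\ge\Lambda^{4M+4}$. Going backwards, set
$$d_i=p_i^2,\qquad p_{i-1}=p_id_i=p_i^3\qquad(M_0<i\le M).$$
By the choice of $C_*$,
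$$2q\le p_M\le p_{M_0}\le\Lambda^{C_*}\le\min(k,n^{1/4}). \tag{6}$$

Let $P^i$ be the Taylor polynomial of $\psi^i$ at $0$ of degree $d_i-1$. Tameness and $d!\ge(d/e)^d$ give
$$|\psi^i(u)-P^i(u)|\le\Lambda\,(e\Lambda|u|/d_i)^{d_i}\qquad\text{for all }u. \tag{7}$$
Run (1) with the truncated matrices, the scalars $\vartheta$ and the nonlinearities $P^i$. Denote the resulting objects by hats, and put
$$E^i_\alpha=\Lambda\,(e\Lambda|\hat u^i_\alpha|/d_i)^{d_i}.$$

By induction, the entries of $\hat u^{i+1}_\alpha$ are polynomials in the truncated input of degree at most
$$N_i=\prod_{M_0<j\le i}d_j\le p_{M_0}/p_M. \tag{8}$$
Indeed $N_{M_0}=1$ and $1+(d_i-1)N_{i-1}\le N_i$. As $d_i$ is even, $E^i_\alpha$ is also a polynomial of degree at most $N_i$.

**Lemma D.1.** *On the input $\tilde X$, for $M_0<i\le M$ and all $\alpha$,*
$$\|E^i_\alpha\|_{p_i}\le e^{-2q},\qquad\|\hat u^{i+1}_\alpha-\bar u^{i+1}_\alpha\|_{p_i}\le e^{-q}.$$

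*Proof.* Put $\epsilon_i=\max_\alpha\|\hat u^{i+1}_\alpha-\bar u^{i+1}_\alpha\|_{p_i}$, so that $\epsilon_{M_0}=0$. Suppose $\epsilon_{i-1}\le1$. Lemma C.1 and (6) give $\|\hat u^i_\alpha\|_{p_{i-1}}\le2\Lambda^{2M}p_i^{3/2}$. Therefore
$$\|E^i_\alpha\|_{p_i}=\Lambda\Big(\frac{e\Lambda\|\hat u^i_\alpha\|_{p_{i-1}}}{d_i}\Big)^{d_i}\le\Lambda\Big(\frac{2e\Lambda^{2M+1}}{\sqrt{p_i}}\Big)^{d_i}\le\Lambda\Big(\frac{2e}\Lambda\Big)^{d_i}\le e^{-2q}.$$
Apply (7) at $\hat u^i_\alpha$, and then the Lipschitz bound for $\psi^i$:
$$\|\hat x^i_\alpha-\bar x^i_\alpha\|_{p_i}\le e^{-2q}+\Lambda^2\epsilon_{i-1}.$$
Since $|\bar a|\le1$ and $\Lambda\le n^{1/10}$,
$$\epsilon_i\le\epsilon_{i-1}+(n+1)(e^{-2q}+\Lambda^2\epsilon_{i-1})\le n^2(\epsilon_{i-1}+e^{-2q}).$$
Induction gives $\epsilon_i\le n^{3(i-M_0)}e^{-2q}\le e^{-q}$, which also maintains the assumption $\epsilon_i\le1$. □

### D.2 The certificate

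Let $R_i=\Lambda_{i-1}^{2M+2}$, and let $\mu^i$ be the expectation of $\bar c^i$ on the input $\tilde X$. Define
$$Z_\vartheta=e^q\sum_{i=M_0+1}^M\sum_\alpha E^i_\alpha+\sum_{i=M_0+1}^{M+1}\sum_\alpha\Big(\frac{|\hat u^i_\alpha|}{R_i}\Big)^q+\sum_{i=M_0+1}^M\Big(\frac{\hat c^i-\mu^i}t\Big)^q.$$
Every summand is nonnegative.

**Lemma D.2.** *Both $\Pr(Z_\vartheta(X)>1)$ and $\Pr(Z_\vartheta(\tilde X)>1)$ are at most $3MnKe^{-q}=O(n^{-\infty})$.*

*Proof.* Since $q$ is even, (6) and (8) show that $Z_\vartheta$ is a polynomial of degree at most $qN_M\le k$ in the truncated input. Truncation acts on one coordinate at a time, so $Z_\vartheta\in\mathcal D_k$.

We have $\sqrt{2q}\le2\ell\le2\Lambda_{M_0}$. On $\tilde X$, Lemmas C.1, C.2 and D.1 therefore give
$$\|\hat u^i_\alpha\|_{2q}\le2\Lambda_{i-1}^{2M+1}+1\le R_i/e, \tag{9}$$
$$\|\hat c^i-\mu^i\|_{2q}\le2\Lambda^{C_1+1}n^{-1/2+2\gamma}+e^{-q}\le t/e.$$
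The last step uses $\Lambda^{C_1+2}\le n^\gamma$. Together with the bound on $E^i_\alpha$, this shows that each of the at most $3Mn$ summands of $Z_\vartheta(\tilde X)$ has $L^2$ norm at most $e^{-q}$. Thus $\|Z_\vartheta(\tilde X)\|_2\le3Mne^{-q}$. Apply (3) and Markov's inequality. □

The next lemma is deterministic.

**Lemma D.3.** *Suppose an input satisfies $Z_\vartheta\le1$ and $\max_a|a-\bar a|\le\delta$. Run the original program on this input with initial scalars $\theta$, where $|\theta-\vartheta|\le\delta$. Then*
$$\max_\alpha|u^{M+1}_\alpha-\hat u^{M+1}_\alpha|\le n^{3M}\delta,\qquad|c^i-\mu^i|\le2t\quad(M_0<i\le M).$$

*Proof.* The condition $Z_\vartheta\le1$ implies
$$E^i_\alpha\le e^{-q}\le\delta,\qquad|\hat u^i_\alpha|\le R_i,\qquad|\hat c^i-\mu^i|\le t.$$
Put $\Delta_i=\max_\alpha|u^{i+1}_\alpha-\hat u^{i+1}_\alpha|$, so that $\Delta_{M_0}\le\delta$. Suppose $\Delta_{i-1}\le1$. Then $|u^i_\alpha|\le R_i+1\le\Lambda_{i-1}^b$, so $\phi^i$ and $\psi^i$ differ by at most $\delta$ at $u^i_\alpha$. Hence $|x^i_\alpha|\le\Lambda+1$ and
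$$|x^i_\alpha-\hat x^i_\alpha|\le\delta+|\psi^i(u^i_\alpha)-\psi^i(\hat u^i_\alpha)|+E^i_\alpha\le2\delta+\Lambda^2\Delta_{i-1}.$$
Since $g^i-\hat g^i=(W^i-\bar W^i)x^i+\bar W^i(x^i-\hat x^i)$,
$$\Delta_i\le\Delta_{i-1}+n\delta(\Lambda+1)+(n+1)(2\delta+\Lambda^2\Delta_{i-1})\le n^2(\Delta_{i-1}+\delta).$$
By induction, $\Delta_i\le n^{3(i-M_0)}\delta\le1/n$. As $1/n\le t$, both claims follow. □

## E Proof of Theorem 5.1

Take the surrogate from Lemma B.3.

**A crude bound** The nonlinearities are polynomially bounded. Hence $|u^{M+1}_\alpha|$ is at most a fixed power of $n(2+|X|+|\theta|)$. The moments of the matrix entries are controlled by (2). For a vector entry $g$ of $X$, apply (3) to $Q=g^q\in\mathcal D_1$ to get $\|g\|_q\le K^{1/q}\sqrt{2q}\le n$. Since $q\to\infty$, for every fixed $p$ and on both inputs,
$$\max_\alpha\|u^{M+1}_\alpha\|_p\le n^{O(1)}. \tag{10}$$

**Parts 1 and 3** Choose a $\delta$-net of the ball $|\vartheta|\le\Lambda_{M_0}$, contained in the ball, with at most $(3\Lambda/\delta)^{M_0}\le n^{(D+1)M_0}$ points. Let $\Omega$ be the event that

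- $|\theta|\le\Lambda_{M_0}$;
- $\max_a|a-\bar a|\le\delta$ for both inputs;
- $Z_\vartheta(X)\le1$ and $Z_\vartheta(\tilde X)\le1$ at every net point $\vartheta$.

By Lemma B.3, (4), Lemma D.2 and a union bound, $\Pr(\Omega^c)=O(n^{-\infty})$. This uses no independence between $X$, $\tilde X$ and $\theta$.

On $\Omega$, take a net point within $\delta$ of $\theta$. Lemma D.3 places both $c^i(X,\theta)$ and $c^i(\tilde X,\theta)$ within $2t$ of the same number $\mu^i$. On $\Omega^c$, use Cauchy–Schwarz and (10). We obtain
$$\|c^i(X,\theta)-c^i(\tilde X,\theta)\|_p\le4n^{-1/2+3\gamma}+O(n^{-\infty}).$$
Taking $\gamma\le\eta/3$ proves part 1. Taking $\gamma=1/10$ proves part 3.

**Part 2** Here $\theta$ is deterministic and bounded, so we may take $\vartheta=\theta$. Let $\hat F$ be the product corresponding to $F$ in the polynomial program. For large $n$ we have $s\le q$, so $\hat F,\hat F^2\in\mathcal D_k$ by (6) and (8). Exact $k$-wise independence, Hölder's inequality and (9) give
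$$\mathbb E\hat F(X)=\mathbb E\hat F(\tilde X),\qquad\|\hat F(X)\|_2=\|\hat F(\tilde X)\|_2\le n^s.$$

For either input, the hypotheses of Lemma D.3 hold outside an event of probability $O(n^{-\infty})$. When they hold, every factor of $F$ and $\hat F$ has size at most $R_{M+1}+1\le n$, so $|F-\hat F|\le sn^{s+3M}\delta$. By Cauchy–Schwarz, (10) and the display above, the exceptional event contributes $O(n^{-\infty})$ to $\mathbb E|F-\hat F|$. Thus
$$|\mathbb EF(X,\theta)-\mathbb EF(\tilde X,\theta)|=O(n^{s+3M-D}).$$
Since $D$ is arbitrary, part 2 follows. □

## F Proof of Theorem 3.6

The programs below do not use their initial vector, which we take Gaussian and independent of the matrices. At widths for which no construction is specified, use independent uniform signs.

### F.1 A correlation that no $k$ weights detect

Let $n$ be large and $k+2\le n^{1/4}$. Let $\xi\in\{\pm1\}^n$ be uniform, let $S$ count its $+1$ entries, and put $h=(2S-n)/\sqrt n$. Set
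$$w=\Big\lfloor\frac{\sqrt n}{2(k+2)}\Big\rfloor\ge\frac{\sqrt n}{4(k+2)},\qquad s_0=\lceil n/2\rceil,$$
and define the blocks
$$I_j=\{s_0+jw,\dots,s_0+(j+1)w-1\},\qquad0\le j\le k+1.$$
These blocks correspond to values $h\in[0,1]$. By Stirling's formula, $\Pr(S=s)\ge c_0/\sqrt n$ on them, for an absolute constant $c_0>0$. Define
$$f(s)=\frac{c_0}{\sqrt n\,\Pr(S=s)}\cdot\frac{(-1)^j}{2^{k+1}}\binom{k+1}j\qquad\text{for }s\in I_j,$$
and $f(s)=0$ elsewhere. Then $|f|\le1$, and for every function $F$,
$$\mathbb Ef(S)F(S)=\frac{c_0}{2^{k+1}\sqrt n}\sum_{s\in I_0}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}jF(s+jw). \tag{11}$$
The inner sum is a finite difference of order $k+1$. It vanishes when $F$ is a polynomial of degree at most $k$.

Let $\zeta$ be a random sign with $\mathbb E[\zeta\mid\xi]=f(S)$. For $J\subseteq[n]$, the conditional expectation $\mathbb E[\prod_{j\in J}\xi_j\mid S]$ is a polynomial in $S$ of degree at most $|J|$. To see this, expand in the indicators $(1+\xi_j)/2$. A product of $d$ distinct indicators has conditional mean $\binom Sd/\binom nd$.

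By (11), it follows that $\mathbb E[\zeta\prod_{j\in J}\xi_j]=0$ whenever $|J|\le k$. Nonempty products of the $\xi_j$ alone also have mean zero. Therefore $(\xi,\zeta)$ is a $k$-wise independent family of uniform signs.

Next take $F(s)=\sin(\pi(s-s_0+\frac12)/w)$. Then $F(s+jw)=(-1)^jF(s)$, and (11) gives
$$\mathbb E\,\zeta F(S)=\frac{c_0}{\sqrt n\,\sin(\pi/(2w))}\ge\frac{c_0}{19k}.$$
In terms of $h$, we have $F(S)=\varphi_n(h)$, where $\varphi_n$ is a shifted sine of frequency $\omega=\pi\sqrt n/(2w)\le19k$. Define the linear functional
$$T_n(\phi)=n^{1/8}\,\mathbb E[\zeta\phi(h)].$$
It is continuous in the supremum norm, and
$$T_n(\varphi_n)\ge\frac{c_0n^{1/8}}{19k}. \tag{12}$$

### F.2 One nonlinearity for infinitely many widths

In each of cases (a)–(c), we find a single bounded $\phi$ of the required class with $|T_n(\phi)|\ge1$ for infinitely many $n$. Suppose there is none in the space specified below. Then the $T_n$ are pointwise bounded on it, and hence equicontinuous by the Banach–Steinhaus theorem.

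**(a)** Restrict to widths along which $k=n^{o(1)}$. Use the Fréchet space of smooth functions with bounded derivatives of every order $j\ge0$. Equicontinuity gives $r$ and $C$ such that
$$|T_n(\phi)|\le C\max_{j\le r}\sup|\phi^{(j)}|.$$
By (12), $n^{1/8}=O(k^{r+1})$, a contradiction.

**(b)** Restrict to widths along which $k\le(\log n)^\kappa$, for a fixed $\kappa\ge1$. Use the Banach space with norm $\sup_j(j!)^{-2\kappa}\sup|\phi^{(j)}|$, whose members are Gevrey. The norm of $\varphi_n$ is at most
$$\sup_j\frac{\omega^j}{(j!)^{2\kappa}}\le\exp\big(2\kappa\,\omega^{1/(2\kappa)}\big)=\exp\big(O(\sqrt{\log n})\big).$$
Equicontinuity again contradicts (12).

**(c)** Restrict to the widths in the hypothesis. Use the Banach space of $C^r$ functions with bounded derivatives of orders $0,\dots,r$. As in (a), we get $n^{1/8}=O(k^{r+1})=O(n^{1/9})$, a contradiction.

### F.3 The programs

**Cases (a)–(c)** With the function $\phi$ just obtained, consider
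$$h=B\mathbf 1,\qquad y=A\phi(h),\qquad c=\frac1n\sum_\alpha y_\alpha^4.$$
For independent Gaussian matrices, $c$ converges to $\mathring c=3(\mathbb E\phi(z)^2)^2<\infty$, where $z\sim\mathcal N(0,1)$.

Take independent copies $(\xi^\beta,\zeta_\beta)$, $\beta\in[n]$, of the family in F.1. Let row $\beta$ of $B$ be $\xi^\beta/\sqrt n$, and let $A_{1\beta}=\zeta_\beta/\sqrt n$. Fill the rest of $A$ with independent uniform entries $\pm n^{-1/2}$. The input is a union of independent families, each $k$-wise independent, so it is $k$-wise independent.

Now $y_1=n^{-1/2}\sum_\beta\zeta_\beta\phi(h_\beta)$ has independent summands and variance at most $\sup|\phi|^2$. Along the widths with $|T_n(\phi)|\ge1$, its mean has absolute value at least $n^{3/8}$. By Chebyshev's inequality,
$$c\ge y_1^4/n\ge\sqrt n/16$$
with probability tending to $1$ along those widths.

**Case (d)** We may assume $\varepsilon<1$. At the widths with $\log K\ge n^\varepsilon$, let $\sqrt nA$ have independent sign entries, with mean $n^{(\varepsilon-1)/2}$ in the first row and mean zero elsewhere. The likelihood ratio against uniform signs has second moment
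$$(1+n^{\varepsilon-1})^n\le e^{n^\varepsilon}\le K^2.$$
By Cauchy–Schwarz, (3) holds for every $k$. The neuron $(A\mathbf 1)_1$ has mean $n^{\varepsilon/2}$ and variance at most $1$. Hence, for an even $p>2/\varepsilon$, the scalar $\frac1n\sum_\alpha(A\mathbf 1)_\alpha^p$ tends to $+\infty$ in probability along these widths. Its Gaussian limit is $\mathbb Ez^p<\infty$. □

**Remark F.1.** In cases (a)–(c) the failure also reaches bounded observables. Append the vector $y'=A'(y\odot y)$, where $A'$ is a new independent Gaussian matrix. Given $y$, its entries are independent $\mathcal N(0,c)$. Thus $\frac1n\sum_\alpha\cos y'_\alpha\to0$ in probability along the same widths, whereas its Gaussian limit is $e^{-\mathring c/2}>0$.
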